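\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textsc{Remark}}

\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\bet}{{\boldsymbol{\eta}}}
\newcommand{\beps}{{\boldsymbol{\epsilon}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\range}{{\mathcal R}}
\newcommand{\Proj}{{\mathcal P}}
\newcommand{\cJ}{{\mathcal J}}
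\newcommand{\cU}{{\mathcal U}}
\newcommand{\Mtop}{{\overline{\mathcal M}}}
\newcommand{\Mbot}{{\underline{\mathcal M}}}
\newcommand{\bregs}{{\bar{\mathbf{\Delta}}}}
\newcommand{\EP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Range Penalization: A Short Proof of the Error Bounds by Tilting the Basic Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of She, Hu, and Sun on
range-penalized federated learning, which bounds the prediction error and the
support size of the estimator for a possibly nonconvex loss. We apply
first-order optimality once, along the error vector tilted in a direction that
draws the extreme coefficients together. The decrease in the penalty then
cancels the part of the noise that depends on the selected model, so the
original seesaw argument is not needed. The probability bound comes from one
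exponential moment. The regularity conditions are unchanged, and the proof also
removes the $\log p$ term from the regularization parameter and from the error
rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{uppose} that $m$ clients fit models with the same $p$
features, and let $\bb_j\in\mathbb R^m$ collect their coefficients for feature
$j$. She, Hu, and Sun \cite{SHS} estimate the block vector
$\bb=[\bb_1^T,\ldots,\bb_p^T]^T$ by solving
\begin{align}
\min_{\bb}\ l(\bX\bb)+\lambda\range(\bb),\qquad
\range(\bb):=\sum_{j=1}^p\Big(\max_k\bb_j[k]-\min_k\bb_j[k]\Big),
\label{eq:problem}
\end{align}
where $l$ is the total loss and $\bX$ is the joint design. The penalty makes
some blocks constant and creates ties at the extremes of the others.

Their main result \cite[Theorem 8]{SHS} and its version for strongly convex
losses \cite[Theorem 6]{SHS} control the prediction error and a weighted
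support size $\hat\tau^2$. The regularity condition in these theorems sets
aside no fraction of the penalty for absorbing the noise, so the usual
dual-norm argument does not apply. The proof in \cite{SHS}, which is the only
one we know, uses a ``seesaw.'' A Hanson--Wright inequality and a union bound
stratified by model size bound the projected noise in terms of $\hat\tau$. The
stationarity equations of a reduced optimization problem bound $\hat\tau$ in
terms of the projected noise. The two inequalities are solved together, and the
outcome is inserted into a basic inequality derived by generalized Bregman
calculus. Related arguments are known for the lasso: the optimality conditions
bound the number of selected variables in \cite{BRT,BC}, and van de Geer
\cite{vdG} uses bounds of this type to obtain tight prediction errors for
Gaussian designs.

We show that the prediction error can be bounded without first bounding either
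$\hat\tau$ or the noise projected on the selected model. The proof rests on two
observations.
\begin{enumerate}
\item \underline{Tilting.} A basic inequality tests optimality along the error
vector. Adding to that vector a multiple of a suitable unit vector produces a
gain in the penalty proportional to $\hat\tau$. The model-dependent part of the
noise is also proportional to $\hat\tau$, and the gain cancels it. The
resulting inequality is affine in the size of the tilt. Its value at one point
gives the prediction bound, and its slope gives the support bound.
\item \underline{Counting.} The error bound already contains a term of order
$p$, which pays for all $2^p$ sets of nonconstant blocks at once. There is no
need to sort these sets by size, and no $\log p$ arises.
\end{enumerate}

Several ingredients are borrowed. The unit vector is the normalized averaged
subgradient of \cite{SHS}. The noise event, whose orthogonal splitting goes back
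to \cite{She17}, and the enlargement of a model to whole blocks are also from
\cite{SHS}. Error analysis from first-order optimality alone appears in, for
example, \cite{KLT,LW}. Penalizing projected noise by dimension is standard in
model selection \cite{BM}, and we compute its exponential moment by Gaussian
averaging as in \cite{HKZ}. The only result quoted without proof is the textbook
bound on a subGaussian moment generating function.

Section \ref{sec:range} constructs the tilt, Section \ref{sec:setting} describes
the model, and Section \ref{sec:main} states and proves the error bounds.
Section \ref{sec:summary} concludes, and the appendix explains one convention in
the statement.

\paragraph*{Notations}
Write $[m]=\{1,\ldots,m\}$. The sets $\Mtop(\bb_j)$ and $\Mbot(\bb_j)$ contain
the indices at which $\bb_j$ is largest and smallest; both equal $[m]$ if
$\bb_j$ is constant. Let $\cJ(\bb)\subset[p]$ index the nonconstant blocks. We
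use the same symbol for a subspace and the orthogonal projection onto it. The
norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for
matrices. The relation $a\lesssim b$ hides a factor that depends at most on the
constants $c$ and $C$ in the statements.

\section{Range: A Direction of Descent}\label{sec:range}

The support size used in \cite{SHS} is
\begin{align*}
\tau^2(\bb):=\sum_{j\in\cJ(\bb)}
\Big(\frac1{|\Mtop(\bb_j)|}+\frac1{|\Mbot(\bb_j)|}\Big).
\end{align*}
The two extreme sets of a nonconstant block are disjoint, so
$1/a+1/b\ge4/(a+b)$ gives
\begin{align}
|\cJ(\bb)|\le m\,\tau^2(\bb)/4. \label{eq:count}
\end{align}
Let $\cU(\bb)$ be the space of block vectors $\bu$ for which each $\bu_j$ is
constant on $\Mtop(\bb_j)$ and constant on $\Mbot(\bb_j)$. (This is the column
space of $\mathcal Q^{(b)}(\bb)$ in \cite{SHS}.) It contains $\bb$ and every
vector whose blocks are all constant. Finally, set
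\begin{align*}
h_{\bb}(\bu):=\sum_{j=1}^p
\Big(\max_{k\in\Mbot(\bb_j)}\bu_j[k]-\min_{k\in\Mtop(\bb_j)}\bu_j[k]\Big).
\end{align*}

\begin{lemma}\label{lem:tilt}
Fix $\bb$. (i) For each $\bu$, we have
$\range(\bb-t\bu)=\range(\bb)+t\,h_{\bb}(\bu)$ for all sufficiently small $t>0$.
(ii) There is $\be\in\cU(\bb)$ with $\|\be\|\le1$ such that
$h_{\bb}(\bu+t\be)=h_{\bb}(\bu)-t\,\tau(\bb)$ for all $\bu$ and $t$.
\end{lemma}

\begin{proof}
For small $t$, the maximum of $\bb_j-t\bu_j$ is attained in $\Mtop(\bb_j)$ and
its minimum in $\Mbot(\bb_j)$. This gives (i). For (ii), let $\bv_j$ equal
$1/|\Mtop(\bb_j)|$ on $\Mtop(\bb_j)$ and $-1/|\Mbot(\bb_j)|$ on $\Mbot(\bb_j)$
when $j\in\cJ(\bb)$, and let all other entries of $\bv$ vanish. Then
$\bv\in\cU(\bb)$, $\|\bv\|=\tau(\bb)$, and
$h_{\bb}(\bu+t\bv)=h_{\bb}(\bu)-t\,\tau^2(\bb)$. Take $\be=\bv/\tau(\bb)$, or
$\be=\bzero$ if $\tau(\bb)=0$.
\end{proof}

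\section{The Range-penalized Estimator}\label{sec:setting}

In the federated model, $\bX\in\mathbb R^{N\times pm}$ is assembled from the
scaled client designs and $l$ is the sum of the client losses; they are denoted
by $\tilde\bX$ and $\tilde l_0$ in \cite{SHS}. Here $\bX$ can be any fixed
nonzero matrix. Let $\bb^*$ be the true coefficient vector and
$\bet^*=\bX\bb^*$. Throughout, $l$ is differentiable and satisfies
\begin{align}
\|\nabla l(\bet)-\nabla l(\bet^*)\|\le\varrho\|\bet-\bet^*\|
\quad\text{for all }\bet. \label{eq:lip}
\end{align}
Put $\rho_0=(\varrho\vee1)\|\bX\|$.

The effective noise is $\beps=-\nabla l(\bet^*)$. We call it
\emph{$\sigma$-subGaussian} if it is centered and
$\|\langle\bw,\beps\rangle\|_{\psi_2}\le\sigma\|\bw\|$ for all $\bw$; its
entries may be dependent. A centered random variable $Z$ satisfies
$\EE e^{Z}\le\exp(C_1^2\|Z\|_{\psi_2}^2/2)$ for a universal constant $C_1$
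\cite[Proposition 2.5.2]{Ver}. Hence such noise obeys
\begin{align}
\EE\exp\langle\bw,\beps\rangle\le\exp(s^2\|\bw\|^2/2)
\quad\text{for all }\bw,\qquad s:=C_1\sigma. \label{eq:mgf}
\end{align}

Let $\hat\bb$ be a local or global minimizer of \eqref{eq:problem}, and put
$\bg=\nabla l(\bX\hat\bb)-\nabla l(\bet^*)$. The objective at $\hat\bb-t\bu$ has
a nonnegative right derivative at $t=0$. By Lemma \ref{lem:tilt}(i), this means
\begin{align}
\langle\bg,\bX\bu\rangle-\lambda h_{\hat\bb}(\bu)
\le\langle\beps,\bX\bu\rangle\quad\text{for all }\bu. \label{eq:first}
\end{align}
We use no other property of $\hat\bb$.

\section{Main Results on Statistical Error}\label{sec:main}

\paragraph*{Model subspaces}
Write $\hat\tau=\tau(\hat\bb)$, $\tau_*=\tau(\bb^*)$, $\cJ^*=\cJ(\bb^*)$, and
$J^*=|\cJ^*|$. Let $M^*$ count the entries of $\bb^*$ that lie strictly between
the extremes of their block. Define
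\begin{align*}
\Proj^*=\bX\,\cU(\bb^*),\qquad \Proj_{\bb}=(\bI-\Proj^*)\bX\,\cU(\bb).
\end{align*}
These subspaces are orthogonal, their sum is $\bX(\cU(\bb^*)+\cU(\bb))$, and
$\dim\Proj^*\le M^*+2p$.

\paragraph*{Regularity measures}
For a block vector $\ba$, the symmetrized Bregman function of the loss is
\begin{align*}
\bregs(\ba)=\tfrac12\langle\nabla l(\bet^*+\bX\ba)-\nabla l(\bet^*),\bX\ba\rangle.
\end{align*}
The regularity conditions of \cite{SHS} compare it with
\begin{align*}
H(\ba)=A(\ba)-\sum_{j\notin\cJ^*}\Big(\max_k\ba_j[k]-\min_k\ba_j[k]\Big),
\qquad
A(\ba)=\sum_{j\in\cJ^*}\Big(\max_{k\in\Mbot(\bb_j^*+\ba_j)}\ba_j[k]
-\min_{k\in\Mtop(\bb_j^*+\ba_j)}\ba_j[k]\Big).
\end{align*}
For $j\notin\cJ^*$, the blocks $\bb_j^*+\ba_j$ and $\ba_j$ have the same extreme
sets. Therefore $H(\ba)=h_{\bb^*+\ba}(\ba)$.

\medskip
We state the strongly convex case first, since its rate is the easier one to
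read.

\begin{theorem}[cf. {\cite[Theorem 6]{SHS}}]\label{thm:convex}
Let $l$ be $\nu$-strongly convex and $\beps$ be $\sigma$-subGaussian. Take any
$\lambda_0\ge C_1\sigma m$ and set $\lambda=c\rho_0\lambda_0/(\nu\wedge1)$ with
$c\ge12$. Suppose that, for some $\kappa>0$,
\begin{align}
H(\ba)\le\frac{\tau_*}{\kappa}\sqrt{\bregs(\ba)}\quad\text{for all }\ba.
\label{eq:regconvex}
\end{align}
Then
\begin{align*}
\EE\,\bregs(\hat\bb-\bb^*)
&\lesssim\frac{\rho_0^2\,\tau_*^2\lambda_0^2}{\kappa^2(\nu^2\wedge1)}
+\frac{\sigma^2(M^*+p)}{\nu},&
\EE\,\hat\tau^2
&\lesssim\frac{\rho_0^2\,\tau_*^2}{\kappa^2\nu}
+\frac{\sigma^2(M^*+p)}{\lambda_0^2}.
\end{align*}
\end{theorem}

\begin{remark}[\textbf{Regularity and Rate}]
Theorem 6 of \cite{SHS} assumes $\kappa^2A(\ba)^2\le\tau_*^2\,\bregs(\ba)$
whenever $H(\ba)\ge0$. As noted there, this implies \eqref{eq:regconvex},
because $H\le A$. The choice $\lambda_0=C_1\sigma(m+\sqrt{m\log p})$ thus
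recovers that theorem.

The smaller choice $\lambda_0=C_1\sigma m$ is also allowed. Suppose both extreme
sets of every nonconstant true block have size of order $m$, and regard
$\rho_0,\nu,\kappa$ as constants. Then $\tau_*^2$ is of order $J^*/m$ and
$M^*\le J^*m$, so the prediction error is $O(\sigma^2(J^*m+p))$. The rate in
\cite{SHS} has the additional term $\sigma^2J^*\log p$, which dominates when,
for example, $m$ is bounded and $J^*$ is of order $p$.
\end{remark}

The general theorem makes no convexity assumption on the loss.

\begin{theorem}[cf. {\cite[Theorem 8]{SHS}}]\label{thm:general}
Given $\sigma,\lambda_0>0$ and $c_0,df^*\ge0$, let
\begin{align*}
\mathcal E=\Big\{\sup_{\bb}\big(\|\Proj_{\bb}\beps\|^2-\lambda_0^2\tau^2(\bb)\big)
\le c_0\sigma^2p,\quad\|\Proj^*\beps\|^2\le\sigma^2df^*\Big\}.
\end{align*}
Let $\nu,K,C>0$ and $\lambda=c\rho_0\lambda_0/(\nu\wedge1)$ with $c\ge12$.
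Suppose that, for all $\ba$,
\begin{align}
\lambda H(\ba)\le2\bregs(\ba)-\frac\nu2\|\bX\ba\|^2+B,
\qquad B:=C(K\tau_*^2\lambda^2+\sigma^2df^*). \label{eq:reg}
\end{align}
Then, on $\mathcal E$,
\begin{align}
\|\bX(\hat\bb-\bb^*)\|^2
&\lesssim\frac{K\rho_0^2\,\tau_*^2\lambda_0^2}{\nu(\nu^2\wedge1)}
+\frac{\sigma^2(df^*+c_0p)}{\nu^2\wedge1}, \label{eq:pred}\\
\hat\tau^2
&\lesssim\frac{K\rho_0^2\,\tau_*^2}{\nu}
+\frac{\sigma^2(df^*+c_0p)}{\lambda_0^2}. \label{eq:supp}
\end{align}
If $\beps$ is $\sigma$-subGaussian, then $\EP(\mathcal E)\ge1-e^{-p}$ whenever
$\lambda_0\ge C_1\sigma m$, $c_0\ge9C_1^2$, and $df^*\ge13C_1^2(M^*+p)$.
\end{theorem}

\begin{remark}[\textbf{The Original Statement}]\label{rem:original}
We write $c_0\sigma^2p$ in $\mathcal E$, as in the proof in \cite{SHS}; the
statement there omits the factor $\sigma^2$. That proof also absorbs $c_0p$ into
$df^*$, which is valid for its choice of $df^*$, of order $M^*+p$. We display
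the term because it cannot be dropped for arbitrary $df^*$ (see the appendix).
After this absorption, \eqref{eq:pred} is the original prediction bound, and
\eqref{eq:supp} is the original support bound with smaller factors when
$\nu>1$. The original level $\lambda_0\asymp\sigma(m+\sqrt{m\log p})$ is
included.
\end{remark}

\begin{proof}[Proof of Theorems \ref{thm:convex} and \ref{thm:general}]
Put $\ba=\hat\bb-\bb^*$, $r=\|\bX\ba\|$, and $\theta=(\nu\wedge1)/4$, so that
$\lambda\theta/\rho_0\ge3\lambda_0$. Abbreviate $\bregs(\ba)$ and $H(\ba)$ to
$\bregs$ and $H$. Let $D\ge0$ be any quantity with
\begin{align}
\|\Proj^*\beps\|^2+\|\Proj_{\hat\bb}\beps\|^2\le\lambda_0^2\hat\tau^2+D^2.
\label{eq:D}
\end{align}

\emph{The tilted inequality.}
Take $\be$ from Lemma \ref{lem:tilt}(ii) at $\hat\bb$, and for $z\ge r$ set
\begin{align*}
\bu=\ba+\frac{\theta z}{\rho_0}\,\be.
\end{align*}
Then $\bX\bu\in\Proj^*\oplus\Proj_{\hat\bb}$ and
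$\|\bX\bu\|\le r+\theta z\le2z$. By \eqref{eq:lip}, Lemma \ref{lem:tilt}(ii), and
\eqref{eq:D}, respectively, the three terms of \eqref{eq:first} satisfy
\begin{align*}
\langle\bg,\bX\bu\rangle\ge2\bregs-\theta rz,\qquad
-\lambda h_{\hat\bb}(\bu)\ge-\lambda H+3\lambda_0\hat\tau z,\qquad
\langle\beps,\bX\bu\rangle\le2\lambda_0\hat\tau z+2Dz.
\end{align*}
The gain $3\lambda_0\hat\tau z$ covers the noise term $2\lambda_0\hat\tau z$,
and we are left with
\begin{align}
2\bregs-\lambda H+\lambda_0\hat\tau z\le(\theta r+2D)\,z
\qquad\text{for all }z\ge r. \label{eq:tilted}
\end{align}
First take $z=r$ and discard $\lambda_0\hat\tau r\ge0$. Next, divide
\eqref{eq:tilted} by $z$ and let $z\to\infty$. These two choices give
\begin{align}
2\bregs-\lambda H&\le\theta r^2+2Dr\le\frac{3\nu}8r^2+\frac{8D^2}\nu,
\label{eq:value}\\
\lambda_0^2\hat\tau^2&\le(\theta r+2D)^2\le\frac{\nu^2\wedge1}8\,r^2+8D^2.
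\label{eq:slope}
\end{align}

\emph{The bounds on $\mathcal E$.}
Under \eqref{eq:reg}, the left side of \eqref{eq:value} is at least
$\nu r^2/2-B$. This bounds $r$, and then \eqref{eq:slope} bounds $\hat\tau$:
\begin{align*}
r^2\le\frac{8B}\nu+\frac{64D^2}{\nu^2},\qquad
\lambda_0^2\hat\tau^2\le\frac{\nu^2\wedge1}{\nu}B+16D^2.
\end{align*}
On $\mathcal E$, condition \eqref{eq:D} holds with $D^2=\sigma^2(df^*+c_0p)$.
Since $(\nu^2\wedge1)\lambda^2=c^2\rho_0^2\lambda_0^2$ and $\nu^2\wedge1\le\nu$,
we obtain \eqref{eq:pred} and \eqref{eq:supp}.

\emph{The probability of $\mathcal E$.}
Let $\beps$ be $\sigma$-subGaussian, and let $\bxi$ be an independent standard
Gaussian vector. For a fixed subspace $\Proj$, Fubini's theorem and
\eqref{eq:mgf} give
\begin{align}
\EE\exp\frac{\|\Proj\beps\|^2}{4s^2}
=\EE\exp\frac{\langle\Proj\bxi,\beps\rangle}{\sqrt2\,s}
\le\EE\exp\frac{\|\Proj\bxi\|^2}{4}=2^{(\dim\Proj)/2}. \label{eq:gauss}
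\end{align}
For $S\subset[p]$, let $\mathcal V_S$ be the span of the $m|S|$ columns of
$(\bI-\Proj^*)\bX$ that belong to the blocks in $S$. Define
\begin{align*}
W=\max_{\Proj}\big(\|\Proj\beps\|^2-2s^2\dim\Proj\big),
\end{align*}
where $\Proj$ runs over $\Proj^*$ and the $2^p$ spaces $\mathcal V_S$. The
choice $S=\emptyset$ shows that $W\ge0$. Bounding the maximum by a sum and
using \eqref{eq:gauss}, we get $\EE e^{W/(4s^2)}\le2^p+1\le3^p$. The
inequalities of Markov and Jensen yield
\begin{align}
\EP(W>9s^2p)\le e^{-p},\qquad\EE W\le5s^2p. \label{eq:W}
\end{align}
The matrix $(\bI-\Proj^*)\bX$ annihilates every vector whose blocks are all
constant, so $\Proj_{\bb}\subset\mathcal V_{\cJ(\bb)}$. By \eqref{eq:count} and
$\lambda_0\ge sm$, for all $\bb$,
\begin{align}
\|\Proj_{\bb}\beps\|^2\le2s^2m|\cJ(\bb)|+W\le\lambda_0^2\tau^2(\bb)+W,
\qquad\|\Proj^*\beps\|^2\le2s^2(M^*+2p)+W. \label{eq:noise}
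\end{align}
Thus $\mathcal E$ contains $\{W\le9s^2p\}$, which completes the proof of Theorem
\ref{thm:general}.

\emph{The strongly convex case.}
Here $\nu r^2\le2\bregs$, and \eqref{eq:regconvex} gives
$\lambda H\le\bregs/4+\lambda^2\tau_*^2/\kappa^2$. Substituting in
\eqref{eq:value} and then in \eqref{eq:slope}, we find
\begin{align*}
\bregs\le\frac{\lambda^2\tau_*^2}{\kappa^2}+\frac{8D^2}\nu,\qquad
\lambda_0^2\hat\tau^2\le\frac{c^2\rho_0^2\lambda_0^2\tau_*^2}{4\kappa^2\nu}+10D^2.
\end{align*}
By \eqref{eq:noise}, condition \eqref{eq:D} always holds with
$D^2=2s^2(M^*+2p)+2W$, and \eqref{eq:W} gives $\EE D^2\le14s^2(M^*+p)$. Taking
expectations proves Theorem \ref{thm:convex}.
\end{proof}

\section{Summary}\label{sec:summary}

The prediction and support bounds for range penalization both follow from
\eqref{eq:tilted}, which is first-order optimality along a tilted error vector.
This removes the subdifferential characterization, the reduced optimization
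problem, the generalized Bregman calculus, and the seesaw from the proof. The
moment bound \eqref{eq:gauss} takes the place of the Hanson--Wright inequality
and the stratified union bound. The results hold under the original regularity
conditions, at every point satisfying \eqref{eq:first}, and with $\lambda_0$ as
small as a constant multiple of $\sigma m$.

\appendix[The Term $c_0p$]

The following example supports Remark \ref{rem:original} and is not used in the
proofs. Let $m\ge2$, $c_0>0$, $\bX=\bI$, $\bb^*=\bzero$, and
$l(\bet)=\|\bet-\beps\|^2/2$, where each block of $\beps$ sums to zero and
$\|\beps\|^2=c_0\sigma^2p$. Then $\Proj^*\beps=\bzero$, so $\mathcal E$ holds
for every $\lambda_0>0$ and $df^*\ge0$. Moreover, $\tau_*=0$, and \eqref{eq:reg}
holds with $\nu=1$ because $H\le0$. Comparing the objective at $\hat\bb$ and at
$\beps$ gives $\|\hat\bb-\beps\|^2\le2\lambda\range(\beps)$. Hence
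$\|\bX(\hat\bb-\bb^*)\|^2\to c_0\sigma^2p$ as $\lambda_0\to0$, however small
$df^*$ is.

\begin{thebibliography}{10}

\bibitem{SHS}
Y.~She, Z.~Hu, and Y.~Sun, ``Range penalization: Theoretical insights with
applications in federated learning,'' arXiv:2606.10916, 2026.

\bibitem{BRT}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov, ``Simultaneous analysis of Lasso and
Dantzig selector,'' \emph{Ann. Statist.}, vol.~37, no.~4, pp.~1705--1732, 2009.

\bibitem{BC}
A.~Belloni and V.~Chernozhukov, ``Least squares after model selection in
high-dimensional sparse models,'' \emph{Bernoulli}, vol.~19, no.~2,
pp.~521--547, 2013.

\bibitem{vdG}
S.~van~de Geer, ``On tight bounds for the Lasso,'' arXiv:1804.00989, 2018.

\bibitem{She17}
Y.~She, ``Selective factor extraction in high dimensions,'' \emph{Biometrika},
vol.~104, no.~1, pp.~97--110, 2017.

\bibitem{KLT}
V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov, ``Nuclear-norm penalization and
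optimal rates for noisy low-rank matrix completion,'' \emph{Ann. Statist.},
vol.~39, no.~5, pp.~2302--2329, 2011.

\bibitem{LW}
P.-L. Loh and M.~J. Wainwright, ``Regularized M-estimators with nonconvexity:
Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn.
Res.}, vol.~16, pp.~559--616, 2015.

\bibitem{BM}
L.~Birg\'e and P.~Massart, ``Gaussian model selection,'' \emph{J. Eur. Math.
Soc.}, vol.~3, no.~3, pp.~203--268, 2001.

\bibitem{HKZ}
D.~Hsu, S.~M. Kakade, and T.~Zhang, ``A tail inequality for quadratic forms of
subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol.~17, no.~52,
pp.~1--6, 2012.

\bibitem{Ver}
R.~Vershynin, \emph{High-Dimensional Probability: An Introduction with
Applications in Data Science}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
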